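# Crowdsourced Clustering: The Exchange Rate Between Edges, Triangles and Larger Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many queries of one type a query of another type is worth for clustering. We consider $n$ items with independent labels from $K$ clusters, randomly chosen queries, a known noise model and optimal decoding, with $K$ fixed and the budget linear in $n$. We define an exchange rate between any two query types through the information that one query gives about one item. We prove that it is exactly the largest price at which the first type is asymptotically at least as good as the second for every budget, side information and per-item loss, allowing an arbitrarily small fraction of revealed labels. Suppose now that the answer to an edge query on each pair can be simulated from the answer to a query on $k$ items. We deduce, without revealed labels, that at any price below $k/2$ edge queries the larger query clusters at least as well at every budget, however its errors depend on each other. The constant $k/2$ cannot be improved in general. In particular, pricing queries by entropy can make triangles strictly worse than edges.

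## 1 Introduction

Crowd workers who cannot name the species in an image can often tell which images belong together. A requester must then decide how many images to show at once. Vinayak and Hassibi [1] compared edge queries, which show two items, with triangle queries, which show three. They priced a query either by the entropy of its answer or by the response time, which puts a triangle at about $1.5$ edges. Triangles gave better clusterings throughout their experiments.

This finding was not a theorem. The analysis in [1] compares edge error rates and gives a sufficient condition for one convex program to succeed. It leaves open whether the advantage belongs to the queries, or to the algorithms and noise models that were tried.

The difficulty is dependence. Keeping one edge from each triangle gives independent edges, but wastes a third of the budget at price $1.5$. Keeping more gives edges whose errors may be arbitrarily correlated. Computing the two optimal errors separately is also hard, since the edge problem alone is a sparse labeled block model. We therefore compare the two experiments without solving either.

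### 1.1 Our Contribution

1. **The value of a query.** We identify the exchange rate between any two query types, of any sizes, by a necessary and sufficient condition on a single query (Theorem 1). The theorem allows an arbitrarily small fraction of revealed labels. Below the exchange rate, these are unnecessary for clustering with queries that contain an edge query (Theorem 2).
2. **Triangles against edges.** A query on $k$ items in which every item belongs to a pair that simulates the edge query is at least as good as edges at any price below $k/2$ (Theorem 3). This covers the one-coin and triangle block models of [1]. The constant is sharp already for two clusters, where entropy pricing can favor edges.
3. **Many clusters.** For a uniform prior, mean squared error, and noisy workers whose answers depend only on the true partition and simulate the edge query on every pair, the exchange rate is of order $k\min(k,K)$. For fixed $k$ it is at least $\binom k2-O(1/K)$ (Theorem 4).

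All comparisons concern optimal estimators and hold up to an additive $o(1)$. We make no claim about running time or exact recovery.

### 1.2 Problem Setup

The labels $X_1,\dots,X_n$ are i.i.d. from a positive prior $\pi$ on $[K]$, with $K\ge2$. A *query type* $W$ of size $k$ is a confusion matrix $W(y|x)$, where $x\in[K]^k$ and $y$ ranges over a finite set. The prior and the query types are known and fixed as $n\to\infty$.

**Random Query:** We draw a uniform ordered $k$-tuple $\mathbf i$ of distinct items, and observe $\mathbf i$ and an answer $Y\sim W(\cdot|X_{\mathbf i})$. Queries are independent given $X$. We write $W^\alpha$ for $\lfloor\alpha n\rfloor$ such queries.

**Clustering Error:** An estimate $\hat X\in[K']^n$, with $K'$ fixed, has the table $C_{ab}=\frac1n\#\{i:X_i=a,\hat X_i=b\}$. A *clustering error* is a continuous function $\mathcal E(C)$ that is invariant under permutations of the rows. Examples are the misclassified fraction up to relabeling, the fraction of wrong entries in the adjacency matrix, and the variation of information.

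Let $\mathrm{Err}_n(W,\alpha)$ be the least expected clustering error of any estimator based on $W^\alpha$. Let $\mathrm{MMSE}_n(W,\alpha)$ be the least mean squared error for the adjacency entry $\mathbb 1\{X_1=X_2\}$.

### 1.3 Related Works

[2, 3] study the query complexity of clustering from noisy pairs. [4] gives coding bounds for crowdsourcing with queries on several items, and [5] studies noiseless subset queries. These works do not order the optimal errors of two noisy query types.

The orders on channels that we use are due to Blackwell [6] and to Körner and Marton [7]; see also [8, 9]. The closest comparison theorem is that of Polyanskiy and Wu [10]. It replaces each observation by a less noisy one on the *same* factor graph, whereas our two graphs differ in the number and size of their factors. [11] uses channel comparison on hypertrees to locate recovery thresholds. [12] compares posteriors with Gaussian ones, and applies this to hypergraphs of diverging degree.

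Another approach is to solve each model. The limiting mutual information is computed in [13] under a convexity condition, and in [14] for two symmetric communities. [15] proves a one-sided bound without convexity and discusses the obstacles. We need neither convexity, nor a unique belief propagation fixed point, nor the existence of limits.

Several of our tools are borrowed. Decoupling by revealed labels, and the resulting fixed point equation, are due to Montanari [16]. Concentration of the empirical posterior is proved under a different perturbation in [17]; our proof uses the blowing-up idea of [18]. Exchanging one factor at a time is the interpolation method, as in [13]. Lemma 5 uses the notion of endogeny from [19].

## 2 Models

The edge query $V_{p,q}$, with $0\le q<p\le1$, answers $1$ with probability $p$ if the two labels agree, and with probability $q$ otherwise.

**Definition.** A query type $W$ *contains* $V_{p,q}$ on the positions $\{j,j'\}$ if some randomized function of its answer has law $V_{p,q}(\cdot|x_j,x_{j'})$ for every $x\in[K]^k$. It *covers* $V_{p,q}$ if every position belongs to such a pair.

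For example, suppose the worker returns a partition. Suppose also that, whatever the other labels are, two similar items are grouped with a fixed probability $p'\ge p$, and two dissimilar items with a fixed probability $q'\le q$. Adding noise to this bit shows that $W$ contains $V_{p,q}$ on every pair. Nothing is assumed about the joint law of different pairs.

The following two triangle models are from [1].

**One-coin Model:** The true partition of the three items is reported with probability $1-\zeta$, and each of the other four with probability $\zeta/4$. The matching edge query is $V_{1-\zeta,\zeta}$.

**Triangle Block Model (TBM):** The three pairs are drawn independently from $V_{p,q}$. If the result is not a partition, the true partition is reported.

**Proposition 1.** *The one-coin model with $\zeta<1/2$, and the TBM with $p>1/2>q$, contain their edge queries on every pair.*

We do not claim this for the third model of [1], the conditional block model. Theorem 1 applies to all three.

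## 3 Value of a Query

Let $\Delta$ be the simplex of distributions on $[K]$. We identify a channel that observes one label with the law $\rho$ of its posterior under the prior $\pi$. Channels thus form the compact set $\mathcal P$ of probability measures on $\Delta$ with mean $\pi$. Write $\rho(\varphi)=\int\varphi\,d\rho$.

We use two classes of risk functions. The class $\mathcal C_B$ consists of all continuous concave functions on $\Delta$, and so includes the Bayes risk of every bounded loss. The class $\mathcal C_N\subset\mathcal C_B$ consists of the weighted squared errors
$$\varphi(m)=\min_{c\in\mathbb R}\sum_x w(x)\,m(x)\,(g(x)-c)^2,\qquad w\ge0,\quad g\in\mathbb R^K.$$
For $\bullet\in\{B,N\}$, write $\rho'\succeq_\bullet\rho$ if $\rho'(\varphi)\le\rho(\varphi)$ for all $\varphi\in\mathcal C_\bullet$. These are the Blackwell order and the less noisy order.

Place an item at a uniformly random position of a $W$-query. Give its $k-1$ companions independent labels from $\pi$, and observe each companion through $\rho$. The position, the answer and these observations form a channel for the item's label. We call it the *view* $W\langle\rho\rangle\in\mathcal P$. Define the gain of a query and the *exchange rate* by
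$$G_W(\rho,\varphi)=k\big(\varphi(\pi)-W\langle\rho\rangle(\varphi)\big)\ge0,$$
$$r_\bullet(W:V)=\sup\big\{r:\ G_W(\rho,\varphi)\ge r\,G_V(\rho,\varphi)\ \text{ for all }\rho\in\mathcal P,\ \varphi\in\mathcal C_\bullet\big\}.$$
The rates involve neither $n$ nor the budget, and $r_B\le r_N$.

Items may also carry side information, observed independently through a channel $\sigma$ with finitely many outputs. Let $\sigma^\varepsilon$ be the channel that, in addition, reveals the label with probability $\varepsilon$. Define
$$\mathrm{Risk}_n(W,\alpha,\sigma;\varphi)=\mathbb E\,\varphi\big(\Pr(X_1\in\cdot\mid W^\alpha,\ \text{side information on items }2,\dots,n)\big).$$

**Theorem 1.** *Let $W,V$ be any query types, $0<r<\infty$ and $\bullet\in\{B,N\}$. The following are equivalent.*

1. *$r\le r_\bullet(W:V)$.*
2. *For all $\alpha>0$, $\varepsilon\in(0,1)$, side channels $\sigma$ and $\varphi\in\mathcal C_\bullet$,*
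$$\limsup_{n\to\infty}\big[\mathrm{Risk}_n(W,\alpha,\sigma^\varepsilon;\varphi)-\mathrm{Risk}_n(V,r\alpha,\sigma;\varphi)\big]\le0.$$

**Theorem 2.** *Suppose $W$ contains some edge query on some pair. Let $V$ be any query type and $\alpha,\beta>0$. If $\beta/\alpha<r_B(W:V)$, then for every clustering error,*
$$\limsup_{n\to\infty}\big[\mathrm{Err}_n(W,\alpha)-\mathrm{Err}_n(V,\beta)\big]\le0.$$
*If $\beta/\alpha<r_N(W:V)$, the same holds for $\mathrm{MMSE}_n$.*

Comparing views immediately compares belief propagation in the two models. However, belief propagation may have several fixed points, and we must exclude that the optimal estimator for $V$ reaches a better one than the optimal estimator for $W$. The proofs, given in the supplementary material, have three main steps.

1. We exchange the queries one at a time, and show that $W^\alpha$ carries at least as much mutual information as $V^{r\alpha}$ about every target, up to $o(n)$.
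2. This orders the two fixed points only in the less noisy sense, which does not control misclassification. We upgrade it to the Blackwell order by showing that, on a deep tree with a few revealed labels, the root posterior hardly depends on the noise at the leaves.
3. We remove the revealed labels by spending a small part of the budget on stars of edge queries.

## 4 Guaranteed Value Against Edge Queries

**Theorem 3.** *(a) Let $W$ have size $k$ and cover $V_{p,q}$. Then $r_B(W:V_{p,q})\ge k/2$. Hence for every $K$, every prior, every clustering error, and all $\alpha,\beta>0$ with $k\alpha>2\beta$,*
$$\limsup_{n\to\infty}\big[\mathrm{Err}_n(W,\alpha)-\mathrm{Err}_n(V_{p,q},\beta)\big]\le0.$$

*(b) Let $K=2$, let $\pi$ be uniform, and let the error be the misclassified fraction. Put $\zeta=\max(1-p,q)$ and suppose $0<\lambda<1-2\sqrt\zeta$. For all large $\beta$, every $W$ of size $k$, and every $\alpha$ with $k\alpha\le2\lambda\beta$,*
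$$\liminf_{n\to\infty}\mathrm{Err}_n(W,\alpha)>\limsup_{n\to\infty}\mathrm{Err}_n(V_{p,q},\beta).$$

*Proof of (a).* From the view at position $j$, keep only the simulated answer on the pair $\{j,j'\}$ and the observation of companion $j'$. This is the channel $V_{p,q}\langle\rho\rangle$. Hence $G_W/k\ge G_{V_{p,q}}/2$, and Theorem 2 applies. ∎

Letting $\zeta\to0$ in (b) shows that no constant larger than $k/2$ works in (a). The rule of thumb of $1.5$ in [1] is therefore exactly the largest price below which triangles that cover the edge query are always safe. The response time ratios measured there, $1.39$ and $1.46$, are both below it.

**Corollary 1.** *In the one-coin model with two equally likely clusters and $\zeta<1/64$, price each query by the entropy of its answer. Then at all large budgets, edges asymptotically misclassify a strictly smaller fraction of the items than triangles.*

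*Proof.* An edge answer has entropy $\log2$. Each triangle answer has probability at most $1/4$, so the triangle entropy is at least $\log4$. Equal budgets give $\alpha\le\beta/2$, and (b) applies with $\lambda=3/4$. ∎

## 5 Value of a Query with Many Clusters

Call $W$ *label-blind* if $W(\cdot|x)$ depends only on which coordinates of $x$ are equal.

**Theorem 4.** *Let $\pi$ be uniform, $0<q<p<1$ and $\kappa=\min\{p(1-p),q(1-q)\}$. Let $W$ be label-blind, have size $k\ge2$, and contain $V_{p,q}$ on every pair. Then*
$$\frac{\binom k2}{1+(k-2)/(\kappa^3K)}\ \le\ r_N(W:V_{p,q})\ \le\ \frac{k\min\{K,\,2(k-1)\}}{4(p-q)^2}.$$

So for $k\ll K$, the $\binom k2$ dependent edges of a query are nearly as valuable as independent ones. The value per item shown saturates when $k$ is of order $K$.

**Remark:** Consider the models of Proposition 1 with $0<q<p<1$. As $K\to\infty$, the entropy price of a triangle tends to a limit below $3$. For the one-coin model the limit is $1+\zeta\log4/h(\zeta)\le2$, where $h$ is the binary entropy. For the TBM, the answer on three dissimilar items is a non-injective function of three independent edges. By Theorems 2 and 4, for a uniform prior and large $K$, triangles at the entropy price are at least as good as edges in mean squared error at every budget. This contrasts with Corollary 1.

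## 6 Summary

For random queries at linear budgets, the price up to which one query type is always as good as another is determined by what one query shows about one item. This confirms the advantage of triangles observed in [1] for every crowd that covers the edge query, at every price below $3/2$. It also shows that entropy is not in general a safe price. We leave open the exact worst-case rate for each $K\ge3$, and the comparison for adaptive queries.

# Supplementary Material: Proof Details

Throughout, $W$ has size $k$ and $V$ has size $\ell$. Distances between measures on $\Delta$ are Wasserstein distances for the $\ell_1$ norm.

## A Facts About Channels

Let $\rho*\tau$ observe one label through $\rho$ and $\tau$ independently. For continuous $\varphi$, let $\bar\varphi$ be its extension to the nonnegative orthant that is homogeneous of degree one. Then $(\rho*\tau)(\varphi)=\iint\bar\varphi(mm'/\pi)\,\rho(dm)\tau(dm')$. Similarly, $W\langle\rho\rangle(\varphi)$ is the integral of a continuous function against $\rho^{\otimes(k-1)}$. Both operations are therefore continuous. Define
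$$\Gamma_{W,\alpha}(\rho)=\sum_{j\ge0}e^{-k\alpha}\frac{(k\alpha)^j}{j!}\,W\langle\rho\rangle^{*j}.$$

**(C1)** By Blackwell's theorem [6], $\rho'\succeq_B\rho$ if and only if $\rho$ can be simulated from the output of $\rho'$. Equivalently, there is a coupling of $m\sim\rho$ and $m'\sim\rho'$ with $\mathbb E[m'|m]=m$.

**(C2)** Let $O,O'$ be the outputs of $\rho,\rho'$ on an input $x$. Then $\rho'\succeq_N\rho$ if and only if $I(u;O')\ge I(u;O)$ for every joint law of $(u,x)$. It suffices to check finite-valued $u$.

This is known [8, 9], and the argument is short. Let $I_\rho(\mu)=I(x;O)$ for $x\sim\mu$. If $\mu>0$ and $\mathbb E_\mu g=0$, the second derivative of $I_\rho(\mu(1+tg))$ at $t=0$ is $-\mathrm{Var}\,\mathbb E[g(x)|O]$. Also $I(u;O)=I_\rho(\mu)-\mathbb EI_\rho(P_{x|u})$. So both conditions say that $I_{\rho'}-I_\rho$ is concave.

**(C3)** Let finitely many labels, a bounded target and other data have any joint law. Observe each label independently through $\rho$. Replacing $\rho$ by $\rho'\succeq_N\rho$ does not increase the minimum mean squared error of the target.

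Indeed, replace one observation at a time, and condition on everything else that is observed. Apply the definition of $\succeq_N$ with $w\pi$ the conditional law of that label, and $g$ the conditional mean of the target given that label.

**(C4)** By (C1) and (C3), the operation $*$, the views and $\Gamma$ are monotone in both orders. If $r\le r_\bullet(W:V)$, then for large $M$ the definition of the rate gives
$$\tfrac{k\alpha}M\,W\langle\rho\rangle+\big(1-\tfrac{k\alpha}M\big)\delta_\pi\ \succeq_\bullet\ \tfrac{\ell r\alpha}M\,V\langle\rho\rangle+\big(1-\tfrac{\ell r\alpha}M\big)\delta_\pi. \tag{1}$$
Taking $M$-fold products and letting $M\to\infty$ gives $\Gamma_{W,\alpha}(\rho)\succeq_\bullet\Gamma_{V,r\alpha}(\rho)$.

## B Short Advice Does Not Help

**Lemma 1.** *Let $R_t=(\mathbf i_t,Y_t)$, $1\le t\le N+L$, be exchangeable given $(X,D)$, with answers in a finite set $\mathcal Y$. Put $D_t=(D,R_1,\dots,R_t)$ and $h_t=H(Y_{t+1}|\mathbf i_{t+1},D_t)$. If $t<N$, and $A$ is discrete and independent of $(R_s)_{s>t}$ given $(X,D_t)$, then*
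$$I(A;Y_{t+1}|\mathbf i_{t+1},D_t)\le H(A)/L+h_t-h_{t+L}.$$
*The average of $h_t-h_{t+L}$ over $0\le t<N$ is at most $(L/N)\log|\mathcal Y|$.*

*Proof.* By exchangeability, $h_t$ is nonincreasing. It lies in $[0,\log|\mathcal Y|]$, so the second claim follows by telescoping. For $s\ge t$, the triple $(D_t,A,R_{s+1})$ has the law of $(D_t,A,R_{t+1})$. The chain rule then gives
$$H(A)\ge\sum_{s=t}^{t+L-1}I(A;Y_{s+1}|\mathbf i_{s+1},D_s)\ge L\big[h_{t+L}-H(Y_{t+1}|\mathbf i_{t+1},D_t,A)\big].\qquad∎$$

For data $D$, define
$$\mu_i^D=\Pr(X_i\in\cdot|D),\qquad\rho_D=\frac1n\sum_i\delta_{\mu_i^D},\qquad\mathrm{def}(D)=\sup_{H(A)\le n^{3/4}}\frac1n\sum_iI(A;X_i|D).$$
The supremum is over discrete $A$ jointly distributed with $(X,D)$.

A *pin* is a pair $(i,X_i)$ with $i$ uniform. Let $P_t$ denote $t$ independent pins. Lemma 1 with $N=\lceil n^{0.9}\rceil$ and $L=\lceil n^{0.8}\rceil$ gives the following.

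**(P0)** Uniformly in $D$, the average of $\mathrm{def}(D,P_t)$ over $t<n^{0.9}$ is $O(n^{-1/20})$.

When $\mathrm{def}(D)\to0$, Pinsker's inequality gives two further facts.

**(P1)** If $H(A)\le n^{3/4}$, then $\frac1n\sum_i\mathbb E\|\mu_i^{D,A}-\mu_i^D\|_1\to0$.

**(P2)** For fixed $j$ and uniform random items $i_1,\dots,i_j$, the posterior of $(X_{i_1},\dots,X_{i_j})$ is within expected total variation $o(1)$ of $\mu^D_{i_1}\otimes\dots\otimes\mu^D_{i_j}$.

For (P2), take $A=(i_s,X_{i_s})_{s<l}$ for each $l\le j$. The chain rule bounds the expected divergence by $j\,\mathrm{def}(D)$. Requiring distinct items changes their law by only $O(1/n)$.

## C Exchanging the Queries

Write $W(\cdot|m_1,\dots,m_k)$ for the law of the answer when the labels are independent with laws $m_j$. For any probability measure $\rho$ on $\Delta$, put
$$\Phi_W(\rho)=\int H\big(W(\cdot|m_1,\dots,m_k)\big)\,d\rho^{\otimes k},\qquad\Psi=\Phi_W-r\,\Phi_V.$$

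**Lemma 2.** *If $r\le r_N(W:V)$ and $\rho'\succeq_B\rho$ in $\mathcal P$, then $\Psi(\rho')\le\Psi(\rho)$.*

*Proof.* Take the coupling $(m,m')$ of (C1), and draw a label $x$ from $m'$. Let $\rho_s=(1-s)\rho+s\rho'$. Let $O_W$ and $O_V$ be the outputs of the views $W\langle\rho_s\rangle$ and $V\langle\rho_s\rangle$ on $x$.

Differentiating $\rho_s^{\otimes k}$ gives one term for each position. That term is the change in the entropy of the answer, given the companions' observations, when the belief at that position is refined from $m$ to $m'$. Hence
$$\frac d{ds}\Psi(\rho_s)=-k\,I(m';O_W|m)+r\ell\,I(m';O_V|m).$$
This is nonpositive by (1) and (C2), applied conditionally on $m$. ∎

**Lemma 3.** *Let $r\le r_N(W:V)$. Let $(S,U)$ be discrete and independent of the queries given $X$. Then*
$$I(U;W^\alpha|S)\ge I(U;V^{r\alpha}|S)-o(n).$$

*Proof. One query.* Suppose $\mathrm{def}(D)+\mathrm{def}(D,U)\to0$, and let $R^W,R^V$ be new queries. By (P2),
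$$I(U;R^W|D)=H(Y|\mathbf i,D)-H(Y|\mathbf i,D,U)=\mathbb E\big[\Phi_W(\rho_D)-\Phi_W(\rho_{D,U})\big]+o(1),$$
and likewise for $V$. We claim that
$$I(U;R^W|D)-r\,I(U;R^V|D)=\mathbb E\big[\Psi(\rho_D)-\Psi(\rho_{D,U})\big]+o(1)\ge-o(1). \tag{2}$$

Partition the probability measures on $\Delta$ into finitely many cells of diameter at most $\eta$. Let $A$ be the cell containing $\rho_{D,U}$. Then $\bar\rho=\mathbb E[\rho_{D,U}|D,A]$ is within $\eta$ of $\rho_{D,U}$. Since $A$ is a function of $(D,U)$, Jensen's inequality gives $\bar\rho(\varphi)\le\rho_{D,A}(\varphi)$ for all $\varphi\in\mathcal C_B$.

By (P1), the distance between $\rho_{D,A}$ and $\rho_D$ tends to $0$ in mean. By the law of large numbers, the mean of $\rho_D$ tends to $\pi$. The order is closed and $\eta$ is arbitrary. So every limit law of $(\rho_D,\rho_{D,U})$ is supported on pairs $(\rho,\rho')\in\mathcal P^2$ with $\rho'\succeq_B\rho$. Lemma 2 and the continuity of $\Psi$ give (2).

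*All queries.* Take $M=\lceil(1+r)\alpha n\rceil$ slots. A $W$-slot holds a $W$-query with probability $1/(1+r)$, and a $V$-slot holds a $V$-query with probability $r/(1+r)$. Otherwise the slot is empty.

One query changes a mutual information by $O(1)$. So replacing $W^\alpha$ and $V^{r\alpha}$ by $M$ slots of their type costs $O(\sqrt n)$. Conditioning on $P_t$, with $t<n^{0.9}$, costs at most $t\log K=o(n)$.

Now turn the $V$-slots into $W$-slots one at a time. At each step, let $D$ consist of $S$, $P_t$ and the other $M-1$ slots. The information about $U$ increases by $1/(1+r)$ times the left side of (2), which is bounded. By (P0), both defects are $o(1)$ for all but an $o(1)$ fraction of the pairs (step, $t$). Since (2) holds along every sequence with vanishing defects, summing over the steps and averaging over $t$ proves the lemma. ∎

## D The Limiting Posterior

**Lemma 4.** *Fix $W,\alpha,\sigma$, and let $O_1,\dots,O_n$ be the side information. There are $t=t(n)<n^{0.9}$ such that $D=(W^\alpha,O_1,\dots,O_n,P_t)$ has $\mathrm{def}(D)\to0$ and the following holds. Every subsequence has a further subsequence along which, for some deterministic $\rho\in\mathcal P$:*

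1. *$\rho_D\to\rho$ in probability.*
2. *The law of the posterior of $X_1$, given all of $D$ except $O_1$, tends to $\Gamma_{W,\alpha}(\rho)$.*
3. *$\rho=\sigma*\Gamma_{W,\alpha}(\rho)$.*

*Proof.* Let $D^-$ be $D$ with $O_1$ and all queries containing item 1 erased, including their tuples. By (P0), choose $t$ so that $\mathrm{def}(D)+\mathrm{def}(D^-)\to0$. Pass to a subsequence along which $\mathbb E\rho_D\to\rho\in\mathcal P$.

*Claim 1.* Let $\varphi(m)=\min_b\sum_xm(x)\lambda(x,b)$, for a loss $\lambda$ with finitely many actions $b$. Differences of such functions are dense in $C(\Delta)$. So it suffices to show that $Z=\rho_D(\varphi)$ concentrates.

Fix $c,\eta\in(0,1)$, and let $z_n=\inf\{z:\Pr(Z\le z)\ge c\}$. Let $b_i(D)$ be an optimal action for item $i$. The empirical loss $\frac1n\sum_i\lambda(X_i,b_i(D))$ has conditional mean $Z$, and by (P2) its expected conditional variance vanishes. Hence the event $\mathcal G$ that it is at most $z_n+\eta$ has probability at least $c/2$ for large $n$.

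Write $(X,D)$ as a function of a vector $\omega$ of $O(n)$ independent coordinates:

- for each item, its label and side information;
- for each query, its tuple and the randomness of its answer;
- for each pin, its index.

By the bounded differences inequality, with high probability $\omega$ is within Hamming distance $n^{2/3}$ of some $\omega'\in\mathcal G$. Also with high probability, no item occurs in more than $\log n$ queries and pins of $\omega$. Then $D(\omega')$ and $D(\omega)$ differ in at most $n^{2/3}(1+\log n)$ entries.

Let $A$ list these corrections, and be empty in the exceptional cases. Then $H(A)=O(n^{2/3}\log^2n)$. From $(D,A)$ we can compute the actions $b_i(D(\omega'))$. At most $n^{2/3}$ labels differ between $\omega$ and $\omega'$, so these actions have expected loss at most $z_n+\eta+o(1)$. By (P1),
$$\mathbb EZ\le\mathbb E\rho_{D,A}(\varphi)+o(1)\le z_n+\eta+o(1).$$
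Thus $\Pr(Z<\mathbb EZ-2\eta)\le c$ for large $n$. As $c,\eta$ are arbitrary and $Z$ is bounded, $\mathbb E|Z-\mathbb EZ|\to0$.

*Claim 2.* The erased data have entropy $O(\log n)$. So (P1) and Claim 1 give $\rho_{D^-}\to\rho$. With high probability no pin hits item 1, and then $X_1\sim\pi$ is independent of $D^-$ and the other labels.

The number $J$ of erased queries tends in law to Poisson$(k\alpha)$. Given $D^-$, the position of item 1 and its companions in each erased query are uniform and independent of the labels. For each fixed $J$, (P2) lets us replace the posterior of the companions by the product of their marginals. These marginals are asymptotically independent samples from $\rho$.

Finally, the expectation of $\varphi$ at the posterior of $X_1$ is
$$\mathbb E\sum_y\bar\varphi\big(\Pr(X_1=\cdot,\ \text{erased answers}=y\mid D^-,\text{erased tuples})\big).$$
By the continuity of $\bar\varphi$, this tends to $\Gamma_{W,\alpha}(\rho)(\varphi)$.

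*Claim 3.* By symmetry, $\mu_1^D$ has law $\mathbb E\rho_D\to\rho$. By Claim 2, its law also tends to $\sigma*\Gamma_{W,\alpha}(\rho)$. ∎

## E Proof of Theorem 1

Abbreviate $\Gamma_W=\Gamma_{W,\alpha}$ and $\Gamma_V=\Gamma_{V,r\alpha}$.

**Lemma 5.** *Let $\varepsilon>0$ and $\mathsf T(\tau)=\sigma^\varepsilon*\Gamma_V(\tau)$. Suppose that*
$$\rho=\sigma*\Gamma_V(\rho),\qquad\rho'\succeq_B\mathsf T(\rho'),\qquad\rho'\succeq_N\rho.$$
*Then $\rho'\succeq_B\rho$.*

*Proof.* We have $\mathsf T(\rho)=\rho^\varepsilon\succeq_B\rho$. So $\rho_t=\mathsf T^t(\rho)$ increases in the Blackwell order. The numbers
$$\delta_t=\rho_{t+1}(\|\cdot\|_2^2)-\rho_t(\|\cdot\|_2^2)$$
are nonnegative and summable, so $\delta_t\to0$.

Build a random tree of depth $t$ with independent labels from $\pi$. Each item at depth less than $t$ has side information from $\sigma^\varepsilon$. It also has Poisson$(\ell r\alpha)$ queries of type $V$, whose companions are its children. Let $\mathcal T$ record the tree, the answers and the side information. Let $\xi$ be the vector of labels at depth $t$. If these labels are observed through $\tau$, the root posterior has law $\mathsf T^t(\tau)$.

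Let $O$ and $O'$ be observations of $\xi$ through $\rho$ and $\rho'$. Let $M$ and $M'$ be the corresponding root posteriors. Let $G$ contain each item at depth $t$ independently with probability $\varepsilon$, and let $M^+$ be the root posterior given $(\mathcal T,O,G,\xi_G)$. Then $M\sim\rho_t$, $M^+\sim\rho_{t+1}$ and $M=\mathbb E[M^+|\mathcal T,O]$. Hence $\mathbb E\|M^+-M\|_2^2=\delta_t$.

Given $(\mathcal T,\xi)$, the coordinates of $O$ are independent. Let $M=\sum_JM_J$ be the orthogonal Hoeffding decomposition over subsets $J$ of these coordinates. Put $g=M_\emptyset=\mathbb E[M|\mathcal T,\xi]$. Since $M^+$ does not depend on $O_G$,
$$\delta_t\ge\mathbb E\big\|M-\mathbb E[M|\mathcal T,\xi,G,O_{G^c}]\big\|_2^2=\mathbb E\sum_J\big(1-(1-\varepsilon)^{|J|}\big)\|M_J\|_2^2\ge\varepsilon\,\mathbb E\|M-g\|_2^2.$$

So $g$, which is a function of $(\mathcal T,\xi)$ alone, can be estimated from $(\mathcal T,O)$ with squared error at most $\delta_t/\varepsilon$. By (C3), the estimate $\hat M=\mathbb E[g|\mathcal T,O']\in\Delta$ does as well. Therefore
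$$\mathbb E\|\hat M-M\|_2^2\le4\delta_t/\varepsilon\to0.$$

Let $\varphi$ be smooth and concave, let $x$ be the root label, and let $e_x$ be the corresponding vertex of $\Delta$. Put $\lambda(x,m)=\varphi(m)+\nabla\varphi(m)\cdot(e_x-m)$. By concavity, reporting the posterior minimizes the expectation of this loss, and the minimum is $\varphi$ of the posterior. The loss is Lipschitz in $m$. Since $\rho'\succeq_B\mathsf T^t(\rho')$, as $t\to\infty$ we get
$$\rho'(\varphi)\le\mathbb E\varphi(M')\le\mathbb E\lambda(x,\hat M)=\mathbb E\lambda(x,M)+o(1)=\rho_t(\varphi)+o(1)\le\rho(\varphi)+o(1).$$
Smooth concave functions are dense in $\mathcal C_B$. ∎

**Lemma 6.** *Let $r\le r_\bullet(W:V)$ and $\varepsilon>0$. Let $\rho$ and $\rho'$ be limits from Lemma 4 for $(V,r\alpha,\sigma)$ and $(W,\alpha,\sigma^\varepsilon)$, along a common subsequence. Then $\rho'\succeq_\bullet\rho$.*

*Proof.* Fix a channel from a label to a finite-valued pair $(s,u)$. Let $\psi(m)=H(u|s)$ when the label has law $m$. This function is continuous and concave.

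Let $G$ contain each item independently with probability $\varepsilon$, and draw $(s_i,u_i)$ from $X_i$ for $i\in G$. Let $U=(u_i)_{i\in G}$. Let $S$ consist of $G$, $(s_i)_{i\in G}$ and the side information from $\sigma$. Lemma 3 gives
$$H(U|S,W^\alpha)\le H(U|S,V^{r\alpha})+o(n).$$

On the right, add the pins at a cost of $o(n)$ and use subadditivity. This bounds the right side by $\varepsilon n\rho(\psi)+o(n)$.

On the left, use the chain rule. In the term for item $i$, condition further on the pins and on the labels in $G\setminus\{i\}$. By symmetry and Lemma 4, the left side is at least
$$\varepsilon n\,\big(\sigma*\Gamma_W(\rho')\big)(\psi)-o(n)\ge\varepsilon n\rho'(\psi)-o(n).$$

Hence $\rho'(\psi)\le\rho(\psi)$. That is, $I(u;O'|s)\ge I(u;O|s)$, where $O,O'$ are the outputs of $\rho,\rho'$ on $x\sim\pi$.

Any finite joint law of $(u,x)$, with $x$-marginal $\mu$, arises as the conditional law given $s=1$. To see this, take $\Pr(s=1|x)$ proportional to $\mu(x)/\pi(x)$, and let $u$ be constant when $s=0$. So (C2) gives $\rho'\succeq_N\rho$.

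If $\bullet=B$, then Lemma 4 and (C4) give $\rho'=\sigma^\varepsilon*\Gamma_W(\rho')\succeq_B\mathsf T(\rho')$, and Lemma 5 applies. ∎

**Statement 1 implies statement 2.** Take a subsequence attaining the limit superior, and apply Lemma 6 with $\varepsilon/2$ along a further subsequence. By (C4), $\Gamma_W(\rho')\succeq_\bullet\Gamma_V(\rho)$.

Pins only reduce risk, so the risk for $V$ is at least $\Gamma_V(\rho)(\varphi)-o(1)$. The channel $\sigma^\varepsilon$ is equivalent to $\sigma^{\varepsilon/2}$ together with a second, independent set of revealed labels of positive density. From this set we can simulate $o(n)$ pins up to total variation $o(1)$: draw their pattern of repetitions, then pick distinct items from the set at random. So the risk for $W$ is at most $\Gamma_W(\rho')(\varphi)+o(1)$.

**Statement 2 implies statement 1.** Let $\alpha$ be small. Up to errors $O(\alpha^2)+o(1)$, item 1 is in no query with probability $1-k\alpha$. With probability $k\alpha$, it is in exactly one query and its companions are in no other. Therefore
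$$\mathrm{Risk}_n(W,\alpha,\sigma;\varphi)=\varphi(\pi)-\alpha\,G_W(\sigma,\varphi)+O(\alpha^2)+o(1).$$
Statement 2 with $\alpha\to0$ gives $G_W(\sigma^\varepsilon,\varphi)\ge r\,G_V(\sigma,\varphi)$. Now let $\varepsilon\to0$. The gains are continuous, and channels with finitely many outputs are dense in $\mathcal P$. ∎

## F Proof of Theorem 2

**Lemma 7.** *Fix a clustering error $\mathcal E$, an edge query $V_{p,q}$, and $\delta,\eta>0$. There is $\gamma>0$ such that the following holds for large $n$. If $\hat X$ is a function of $(D,A)$ and $H(A)\le\gamma n$, then some randomized estimator that uses only $D$ and $\lfloor\delta n\rfloor$ new edge queries has expected error at most $\eta$ larger than that of $\hat X$.*

*Proof. Stars.* A star consists of $K-1$ edge queries with a common first item, its center. For small $c>0$, with high probability at least $2cn$ items are each the first item of $K-1$ or more new queries. This event is independent of $(X,D,A)$, and we condition on it.

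Put $N=\lfloor cn\rfloor$. Choose $2N$ such centers in random order, and keep the first $K-1$ edges of each. The resulting stars $R_t=(\mathbf i_t,Y_t)$ are exchangeable given $(X,D)$, and their centers form a uniform sequence of distinct items. Here $\mathbf i_t\in[n]^K$ lists the center first.

Apply Lemma 1 with $L=\lfloor\theta N\rfloor$, where $0<\theta<1$. For some $t<N$, every $A^*$ as in that lemma with $H(A^*)\le\gamma n+1$ satisfies
$$I(A^*;Y_{t+1}|\mathbf i_{t+1},D_t)\le(\gamma n+1)/L+\theta K.$$

For $1\le j\le K$, let $e_j(\mathbf i)$ indicate that the first $j$ items of $\mathbf i$ have equal labels. The product of $(y-q)/(p-q)$ over the first $j-1$ answers $y$ of a star is bounded, and its mean given $(X,\mathbf i)$ is $e_j(\mathbf i)$. Given $D_t$, the tuple $\mathbf i_{t+1}$ is independent of $(X,A^*)$, and its law is within $c+O(1/n)$ of uniform.

Fix $\eta'>0$, and choose $c$, $\theta$ and $\gamma$ small, in that order. For $\mathbf i$ uniform on $[n]^K$, Pinsker's inequality gives
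$$\mathbb E\big|\mathbb E[e_j|\mathbf i,D_t,A^*]-\mathbb E[e_j|\mathbf i,D_t]\big|\le\eta'. \tag{3}$$

*The estimator.* Draw $A'$ from the conditional law of $A$ given $D_t$, using new randomness. Output $\hat X'=\hat X(D,A')$.

For $b\in[K']^j$ with $j\le K$, consider the power sum $S_b(C)=\sum_aC_{ab_1}\cdots C_{ab_j}$. Let $w_b(\mathbf i)$ indicate that $\hat X$ assigns $b_1,\dots,b_j$ to the first $j$ items of $\mathbf i$. The table of $\hat X$ satisfies $S_b=\mathbb E_{\mathbf i}[w_be_j]$. Put $\bar S_b=\mathbb E_{\mathbf i}\big[w_b\,\mathbb E[e_j|\mathbf i,D_t]\big]$.

Let $\chi\in\{\pm1\}$ be the sign of $S_b-\bar S_b$. Applying (3) to $A^*=(A,\chi)$ gives
$$\mathbb E|S_b-\bar S_b|=\mathbb E\big[\chi\,w_b\,(e_j-\mathbb E[e_j|\mathbf i,D_t])\big]\le\eta'.$$
The same bound holds for $\hat X'$, since $H(A')=H(A)$. The pairs $(D_t,A)$ and $(D_t,A')$ have the same law. So the vector $(\bar S_b)_b$ has the same law for both estimators.

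By Newton's identities, the power sums determine the polynomial $\prod_a(z-\sum_bC_{ab}v_b)$ in $(z,v)$. Hence they determine the rows of $C$ up to order. By compactness, $\mathcal E$ is a continuous function of the power sums, and this function extends continuously to a cube. For small $\eta'$, the two expected errors therefore differ by at most $\eta$. ∎

*Proof of Theorem 2.* Choose $\alpha'<\alpha$ with $r=\beta/\alpha'\le r_\bullet(W:V)$, and let $\sigma$ be uninformative. The $W$-queries beyond the first $\lfloor\alpha'n\rfloor$ supply linearly many new edge queries. Revealed labels of density $\varepsilon$, together with the pins, have entropy at most $(h(\varepsilon)+\varepsilon\log K)n+o(n)$. By Lemma 7, for small $\varepsilon$ they can be removed at a cost of $\eta$. Any private randomness of an estimator can be included in $D$.

It thus suffices to compare the data $D_W$ of Lemma 4 for $(W,\alpha',\sigma^\varepsilon)$ with the data $D_V$ for $(V,\beta,\sigma)$, which contain $V^\beta$. Along subsequences, Lemma 6 gives limits $\rho'\succeq_\bullet\rho$.

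*Case $B$.* Let $\mathcal S(\rho)$ be the set of joint laws of $(x,b)$, where $x\sim\pi$ and $b\in[K']$ is a randomized function of the output of $\rho$. By (P2), the table of any estimator based on $D_V$ is within $o(1)$ of its conditional mean, in probability. Coupling $\rho_{D_V}$ with $\rho$ shows that this mean is within $o(1)$ of $\mathcal S(\rho)$. So the error from $D_V$ is at least $\inf_{\mathcal S(\rho)}\mathcal E-o(1)$.

By (C1), $\mathcal S(\rho)\subseteq\mathcal S(\rho')$. Take any decision rule for $\rho'$. Independently for each item, transport $\mu_i^{D_W}$ along an optimal coupling of $\rho_{D_W}$ with $\rho'$, and apply the rule. By (P2), the resulting table tends to the table of that rule. So the least error from $D_W$ is at most $\inf_{\mathcal S(\rho')}\mathcal E+o(1)$.

*Case $N$.* Put $Q(\rho)=\int mm^{\mathsf T}\rho(dm)$. By (P2) and symmetry, the minimum mean squared error of an adjacency entry given $D_V$ tends to $\|\pi\|_2^2-\|Q(\rho)\|_F^2$. The same holds for $D_W$ with $\rho'$.

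Taking $w=1$ in $\mathcal C_N$ shows that $Q(\rho')-Q(\rho)$ is positive semidefinite. So is $Q(\rho)$, and hence $\|Q(\rho')\|_F\ge\|Q(\rho)\|_F$. To apply Lemma 7, round each $\mu_i^{D_W}$ to a fine finite net $\{m_b\}$, and use the clustering error
$$\mathcal E(C)=\sum_{a,b,a',b'}C_{ab}C_{a'b'}\big(\mathbb 1\{a=a'\}-\langle m_b,m_{b'}\rangle\big)^2.$$
For any estimator based on $W^\alpha$, its expectation is at least $\mathrm{MMSE}_n(W,\alpha)-O(1/n)$. ∎

## G Proofs of Theorem 3(b) and Theorem 4

*Proof of Theorem 3(b).* A fraction $e^{-k\alpha}+o(1)$ of the items are in no $W$-query, and their labels are independent of the data. So $\mathrm{Err}_n(W,\alpha)\ge\frac12e^{-2\lambda\beta}-o(1)$.

Choose small $\theta,\eta>0$ with $(1-\theta)(1-2\sqrt{\zeta+\eta})>\lambda$. Let $\tilde X$ be a labeling that contradicts the fewest answers among the first $\lfloor\theta\beta n\rfloor$ edges.

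Consider a labeling whose relative distance from $X$ lies in $[\eta,1-\eta]$. It gets at least an $\eta$ fraction of the pairs wrong. In expectation it therefore contradicts at least $\eta(1-2\zeta)$ more answers per query than $X$ does. For large $\beta$, Hoeffding's inequality and a union bound over $2^n$ labelings show that, with high probability, $\tilde X$ errs on at most $\eta n$ items up to relabeling.

Now relabel each item by a majority vote over its remaining edges, using $\tilde X$ for the neighbors. Given $(X,\tilde X)$, the votes are independent, and each is wrong with probability at most $\zeta'=\zeta+\eta+o(1)$. A majority of $J$ votes fails with probability at most $(2\sqrt{\zeta'})^J$. Here $J$ is binomial with mean $2(1-\theta)\beta+o(1)$. The expected error is therefore at most
$$\exp\big(-2\beta(1-\theta)(1-2\sqrt{\zeta+\eta})\big)+o(1).$$
For large $\beta$, the exponential is below $\frac12e^{-2\lambda\beta}$. ∎

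*Proof of Theorem 4.* For $\varphi\in\mathcal C_N$, the ratio $G_W/k$ equals $\mathrm{Var}\,\mathbb E[g(x_1)|\text{view}]$, up to a factor that does not depend on the query. Here the item's label $x_1$ has the prior $\mu\propto w\pi$, and we may assume $\mathbb E_\mu g=0$.

*Upper bound.* Let $\rho$ reveal the label, let $\mu$ be uniform on two labels, and let $g=\pm1$ on them. A label-blind view is uninformative unless some companion has one of these two labels. So it explains variance at most $\min\{1,2(k-1)/K\}$. The edge view explains at least $2(p-q)^2/K$. Multiplying by $k$ and by $2$ respectively gives the bound.

*Lower bound.* Fix $\rho$ and the item's position, say $1$. For $j\ge2$, let $m_j$ be the observed posterior of companion $j$, and let $Y_j$ be the simulated answer on $\{1,j\}$. Put $t_j=q+(p-q)\langle\mu,m_j\rangle$. Then
$$f_j:=\mathbb E[g(x_1)|Y_j,m_j]=a_j(Y_j-t_j),\qquad a_j=\frac{(p-q)\langle\mu g,m_j\rangle}{t_j(1-t_j)}.$$
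The edge view explains the variance $J=\mathbb Ef_j^2=\mathbb E[gf_j]$. Also $A:=\mathbb Ea_j^2\le J/\kappa$. We claim that
$$\mathbb Ef_2f_3\le A/(\kappa^2K). \tag{4}$$

Let $\bar a=\mathbb Ea_j$ and $\hat a(x)=\mathbb E[a_j|x_j=x]$, so that $\sum_x\hat a(x)^2\le KA$. Since $\mathbb Em_j$ is uniform, $\mathbb E[a_jt_j(1-t_j)]=0$. Moreover $|t_j(1-t_j)-q(1-q)|\le\langle\mu,m_j\rangle$ and $\mathbb E\langle\mu,m_j\rangle^2\le1/K$. By Cauchy–Schwarz,
$$|\bar a|\le\kappa^{-1}\sqrt{A/K}.$$

Let $c(x_1,x_2,x_3)$ be the covariance of $Y_2$ and $Y_3$ given these three labels. Then
$$\mathbb Ef_2f_3=\mathbb E\big[\mathbb E[f_2|x_1]^2\big]+\mathbb E\big[\hat a(x_2)\hat a(x_3)\,c(x_1,x_2,x_3)\big].$$
We have $\mathbb E[f_2|x_1]=(p-q)(\hat a(x_1)-\mathbb E_\mu\hat a)/K$, so the first term is at most $A/K$.

Since $W$ is label-blind and $|c|\le\frac14$, we can write
$$c=c_0+c_1\mathbb 1_{x_1=x_2}+c_2\mathbb 1_{x_1=x_3}+c_3\mathbb 1_{x_2=x_3}+c_4\mathbb 1_{x_1=x_2=x_3},$$
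with $|c_0|\le\frac14$, $|c_1|,|c_2|,|c_3|\le\frac12$ and $|c_4|\le\frac32$. So the second term is at most
$$\frac{\bar a^2}4+|\bar a|\sqrt{\frac AK}+\frac A{2K}+\frac{3A}{2K}.$$
The total is at most $\frac AK\big(\frac1{4\kappa^2}+\frac1\kappa+3\big)$. This proves (4), because $\kappa\le\frac14$. The same bound holds for any two companions.

Assume $J>0$, since otherwise there is nothing to prove. With $f=\sum_{j\ge2}f_j$, Cauchy–Schwarz shows that the view of $W$ explains variance at least
$$\frac{(\mathbb Egf)^2}{\mathbb Ef^2}\ge\frac{(k-1)J}{1+(k-2)/(\kappa^3K)}.$$
Multiplying by $k$ and dividing by $2J$ gives the bound. ∎

## H Proof of Proposition 1

In the one-coin model, a similar pair is grouped with probability $1-3\zeta/4\ge1-\zeta$, and a dissimilar pair with probability $\zeta/2\le\zeta$. These values do not depend on the third item, so the example in Section 2 applies.

For the TBM, by symmetry we consider the pair $\{1,2\}$. Name the partitions as in [1], so that $llm$ groups items 1 and 2 only. Put
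$$u=\frac{1-p}p\in[0,1],\qquad v=\frac q{1-q}\in[0,1],\qquad\omega=1+2v+uv^2.$$
The answer probabilities are proportional to the rows below. The true partition $mll$ is symmetric to $lml$.

| True partition | $lll$ | $llm$ | $lml$ | $mll$ | $lmj$ |
|---|---|---|---|---|---|
| $lll$ | $1+3u$ | $u^2$ | $u^2$ | $u^2$ | $u^3$ |
| $llm$ | $v^2$ | $\omega$ | $uv$ | $uv$ | $u$ |
| $lml$ | $v^2$ | $uv$ | $\omega$ | $uv$ | $u$ |
| $lmj$ | $v^3$ | $v$ | $v$ | $v$ | $1+3v^2$ |

On the five answers, output $1$ with probabilities $1-a,\ 1-b,\ c,\ c,\ d$ respectively. The output has law $V_{p,q}$ exactly when
$$\begin{aligned}(1+3u)\,a&=u-u^2b+2u^2c+u^3d,\\ \omega\,b&=uv^2-v^2a+2uvc+ud,\\ (\omega+uv)\,c&=v+uv^2+v^2a+uvb-ud,\\ (1+3v^2)\,d&=2v^2+v^3a+vb-2vc.\end{aligned}$$

Read this system as a fixed point equation on the box
$$a\in[0,u],\quad b\in[0,\min(1,v+v^2)],\quad c\in[0,v],\quad d\in[0,\min(1,v+v^3)].$$
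On this box all four right sides are nonnegative. They also obey the following upper bounds.

1. The first is at most $u+2u^2+u^3\le u(1+3u)$.
2. The second is at most $u(3v^2+d)$. This is at most $\omega$, because $d\le1$. It is also at most $uv(1+v)^3\le(v+v^2)\omega$, because $d\le v+v^3$ and $\omega\ge u(1+v)^2$.
3. The third is at most $v(1+3uv+uv^2)\le v(\omega+uv)$.
4. The fourth is at most $2v^2+v^3+v\le1+3v^2$. It is also at most $3v^2+2v^3\le(v+v^3)(1+3v^2)$. The last inequality follows from $(1-v)(1-2v)+3v^4\ge0$. This is clear for $v\le\frac12$, and for $v\ge\frac12$ the two terms are at least $-\frac18$ and $\frac3{16}$.

So the map sends the box into itself. Brouwer's theorem gives a solution with $a,b,c,d\in[0,1]$. ∎
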